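# Even with Randomization, an Ellipsoidal Trust Region Can Square the Cost of Conjugate Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the trust-region subproblem with constraint $\|Cx\|\le\Delta$, where $C$ is known and the Hessian is available only through matrix-vector products. Suppose that $k$ conjugate-gradient steps on the optimality system, run with the exact multiplier, give a nearly optimal boundary point. If $C=I$, then $k$ products suffice without the multiplier. Now let $C$ have $q\ge2$ distinct singular values, each of sufficiently large multiplicity, and put $\gamma=1-1/q$. It is shown that, in the worst case, a randomized algorithm needs $(p-o(1))\gamma k^2/4$ products to obtain any fixed fraction of the optimal decrease with probability $p$. A deterministic method needs at most $\gamma k^2/2+O(k)$. Arithmetic is exact. The hard problems are strictly convex, and no bound is imposed on their condition number.

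## 1 Introduction

The trust-region subproblem with an ellipsoidal constraint is

$$\min\ \psi(x)\equiv\tfrac12x^TAx+g^Tx\quad\text{subject to }\|Cx\|\le\Delta, \tag{1.1}$$

with $A$ real symmetric and $C$ nonsingular. Write $B=C^TC$. A boundary solution satisfies

$$(A+\mu_*B)x_*=-g \tag{1.2}$$

for a multiplier $\mu_*\ge0$ that is not known in advance. When $A$ can only be applied to vectors, it is natural to compare the cost of (1.1) with the cost of solving (1.2) by conjugate gradients (CG).

Sorensen [13] makes this comparison. He reduces to $C=I$ by a change of variables and solves the resulting problem through a parameterized eigenvalue problem. On a family of test problems, his method uses on average less than twice the products of one CG solve. For $C=I$ a guarantee of this kind is available if storage is unrestricted. The Krylov spaces of $A+\mu I$ do not depend on $\mu$, so the Lanczos method of [6] searches the same space as CG.

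The change of variables, however, alters the Krylov spaces. This paper asks whether any algorithm can stay within a constant factor of CG on the original system (1.2). The answer is negative, even if $C$ is a known diagonal matrix arbitrarily close to $I$.

Let $C$ have $q\ge2$ distinct singular values of sufficiently large multiplicity, and put $\gamma=1-1/q$ and $r=\lfloor\gamma(k-1)/2\rfloor$. For $r\ge1$, Theorem 6.3 gives a distribution of strictly convex, very ill-conditioned problems that are solved to a prescribed tolerance by $k$ exact CG steps on (1.2). On this distribution, every algorithm using $N$ products obtains a prescribed fraction of the optimal decrease with probability at most

$$\frac{2(N+1)}{(k-1)r}+\epsilon,$$

where $\epsilon>0$ is also prescribed. For success probabilities near one, the resulting lower bound is asymptotically within a factor of two of the upper bound in Section 2.

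Lower bounds for Krylov solutions of the spherical subproblem are given in [2]. For linear systems, see [10] for deterministic algorithms and [1], [5], [12] for randomized ones. These results measure difficulty by the dimension or by spectral parameters. To my knowledge, no published bound separates (1.1) from a linear system (1.2) whose CG iterates already solve it.

Several ingredients are borrowed. Subspaces generated by two matrices appear in [7] and [15], and the upper bound is a dimension count for a space of that kind. The simulation in Section 3 adapts the reduction to block Krylov methods in [3]; see also [5], [12]. The rank argument in Section 4 builds on Nisan's method for noncommutative computation [11]. The main additional task is to hide the multiplier from an algorithm that has exact arithmetic and random test vectors. This is done with random perturbations on two widely separated scales.

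## 2 The Ellipsoidal Subproblem

An *algorithm* receives $C,g,\Delta$ and $k$, requests products $w\leftarrow Av$ adaptively, and returns a vector. It may use random numbers and arbitrary measurable operations. Only products with $A$ are counted.

Suppose (1.2) holds with $\mu_*\ge0$, $\|Cx_*\|=\Delta$ and $M=A+\mu_*B\succ0$. Then $x_*$ solves (1.1); see [9]. Expanding the square shows that the optimal value $\psi_*$ and every boundary point $y$ satisfy

$$\psi_*=-\tfrac12\left(\|x_*\|_M^2+\mu_*\Delta^2\right),\qquad \psi(y)-\psi_*=\tfrac12\|y-x_*\|_M^2. \tag{2.1}$$

Let $x_k$ be the $k$th CG iterate for (1.2), started from zero. Such a problem is called a *$k$-step problem with tolerance $\epsilon$* if

$$\psi\big(\Delta x_k/\|Cx_k\|\big)\le(1-\epsilon)\psi_* .$$

Throughout, $B$ has $q$ distinct eigenvalues and $\gamma=1-1/q$.

**Lemma 2.1** *There is a deterministic algorithm that, on every $k$-step problem with tolerance $\epsilon$, returns a feasible $x$ with $\psi(x)\le(1-\epsilon)\psi_*$. The number of products is at most*

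$$\sum_{j=1}^k(\lfloor\gamma j\rfloor+1)\le\tfrac12\gamma k(k+1)+k.$$

**Proof:** Let $S_j$ be the span of the vectors $(A+\mu B)^ig$ over all $\mu$ and all $i<j$. It is spanned by the vectors $s_{\alpha\beta}$ with $\alpha+\beta<j$, where

$$\sum_{\beta\ge0}s_{\alpha\beta}t^\beta=(I-tB)^{-1}\left[A(I-tB)^{-1}\right]^\alpha g .$$

Since $s_{\alpha\beta}=As_{\alpha-1,\beta}+Bs_{\alpha,\beta-1}$, the action of $A$ on $S_j$ determines $S_{j+1}$. Thus $\dim S_k$ products suffice to solve (1.1) restricted to $S_k$, and $S_k$ contains $x_k$.

The right side above is a vector polynomial of degree at most $(\alpha+1)(q-1)$ divided by a scalar polynomial. For fixed $\alpha$, the $s_{\alpha\beta}$ therefore span at most $(\alpha+1)(q-1)+1$ dimensions. Hence $\dim S_k$ is at most the number of pairs with $\alpha+\beta<k$ and $\beta\le(\alpha+1)(q-1)$. With $j=\alpha+\beta+1$, the second inequality reads $\beta\le\gamma j$. □

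For $q=1$ this is the Lanczos count $k$. From now on,

$$q\ge2,\qquad m=k-1,\qquad r=\lfloor\gamma m/2\rfloor\ge1 .$$

An algorithm using $N$ products is given one more, at its output $x$, so that it knows $\psi(x)$. Put $L=N+1$ and $D=2\max(L,k)$. "Large multiplicity" means multiplicity above a number depending only on $k,N,q$.

## 3 Algorithms and Moments

Let $\mathcal A$ be the real algebra generated by noncommuting symbols $a,b$, subject only to the requirement that $b$ satisfy the minimal polynomial of $B$. A *word* is a string in $a,b$ with no run of $q$ consecutive $b$'s. The words form a basis of $\mathcal A$, and $f[u]$ denotes the coefficient of the word $u$ in $f$.

The *length* $|u|$ counts all letters, while the *degree* counts only the $a$'s. Reversal of words is written $f\mapsto f^T$. A word is *closed* if it begins and ends with $a$; the word $a$ is closed. Let $\mathcal B$ be the polynomials in $b$, and let $\mathcal A_d$ be the elements of degree at most $d$.

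A concrete model will be needed. Let $\pi_1,\dots,\pi_q\in\mathcal B$ be the spectral idempotents. Declare the products $\pi_{i_0}a\pi_{i_1}\cdots a\pi_{i_j}$, $j\le d$, to be an orthonormal basis of $\mathcal A_d$. Those of degree $j$ span *level $j$*. Left multiplication by $b$ is then a diagonal matrix $\hat B$ with the eigenvalues of $B$.

Let $X$ be left multiplication by $a$, set to zero on level $d$, and put $\hat A=X+X^T$. For invertible $v\in\mathcal B$,

$$f(\hat A,\hat B)v\ne0\qquad\text{whenever }0\ne f\in\mathcal A_d, \tag{3.1}$$

because this vector agrees with $fv$ in the highest degree.

Put $\omega_0=g$, and let $\omega_1,\dots,\omega_L$ be independent standard Gaussian vectors. An element $f=\sum_lf_le_l$ of the free module $\mathcal M=\bigoplus_{l=0}^L\mathcal Ae_l$ represents the vector

$$\hat f=\sum_lf_l(A,B)\omega_l .$$

The summand $\mathcal Ae_0$ is identified with $\mathcal A$.

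A *moment* is a matrix $p$ over $\mathcal A$ with $p_{l'l}=p_{ll'}^T$. Its *value* is $\sum_{l,l'}\omega_l^Tp_{ll'}(A,B)\omega_{l'}$. For $f,f'\in\mathcal M$, let $\langle f,f'\rangle$ be the moment with entries $\frac12(f_l^Tf'_{l'}+f_l'^Tf_{l'})$. Its value is $\hat f^T\hat f'$, and $\langle uf,f'\rangle=\langle f,u^Tf'\rangle$.

A *moment procedure* adaptively chooses $f_t\in\mathcal N_{t-1}$ for $t=1,\dots,L$, where

$$\mathcal N_t=\sum_{l=0}^L\mathcal Be_l+\sum_{s\le t}\mathcal Baf_s .$$

It may use private random numbers. Its only access to the problem is to read values of moments $\langle f,f'\rangle$ with $f,f'$ in the current $\mathcal N_t$.

**Lemma 3.1** *Let $O$ be uniformly distributed on the orthogonal matrices commuting with $B$. For each algorithm using $L$ products there is a moment procedure that, for every $(A,g)$, generates a transcript with the same law as that of the algorithm on $(O^TAO,O^Tg)$.*

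**Proof:** Sample $O$ only as it is needed. At each stage $O$ has been defined on a $B$-invariant subspace $V$, and for each $v\in V$ the procedure holds an $f$ with $\hat f=Ov$. Conditionally, $O$ is uniform among the extensions of this restriction that commute with $B$.

To apply $O$ to the $t$th query, split the part of the query orthogonal to $V$ among the eigenspaces of $B$. Each nonzero component must be sent to a uniformly random direction in its eigenspace orthogonal to $OV$. The corresponding component of the unused vector $\omega_t$ supplies this direction. This determines $f_t$.

To apply $O^T$ to $g$ or to $A\hat f_t$, split that vector in the same way relative to $OV$. Draw the new directions orthogonal to $V$ privately. All projections and normalizations require only the permitted inner products. □

The procedure can be run on any assignment of values that is linear in the moment. It simply stops if it meets an inconsistency.

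The next two lemmas are used to show that moment values have densities.

**Lemma 3.2** *Let $E$ be a $B$-invariant subspace containing independent vectors $y_1,\dots,y_d$, and let $Q$ be an orthogonal projector with $\ker Q\subset E$. For symmetric $W$ and each closed word $w=ab^{t_1}a\cdots b^{t_{h-1}}a$ with $h\le D$, put*

$$\Psi_{l,w,l'}(W)=y_l^TW(QB^{t_1}Q)W\cdots(QB^{t_{h-1}}Q)Wy_{l'},$$

*identifying $(l,w,l')$ with $(l',w^T,l)$. Suppose the multiplicities of $B$ on $E^\perp$ are large enough in terms of $d,D,q$. Then $\Psi$ has surjective derivative at almost every $W$.*

**Proof:** Since $\Psi$ is polynomial, one such $W$ suffices. Write

$$W=\begin{pmatrix}W_0&Y^T\\Y&W_1\end{pmatrix}$$

relative to $E\oplus E^\perp$. The coordinates with $h=1$ depend only on $W_0$, linearly and surjectively. It remains to treat the other coordinates at $W_0=0$.

Each $QB^tQ$ preserves $E$ and equals $B^t$ on $E^\perp$. Hence, for $w=aw'a$,

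$$\Psi_{l,w,l'}=(Yy_l)^Tw'(W_1,B)(Yy_{l'})+O(\|Y\|^4).$$

Take $(W_1,B)=(\hat A,\hat B)$ on a copy of $\mathcal A_D$. As $Y$ varies, the vectors of quadratic terms span the whole coordinate space. Otherwise some nonzero symmetric matrix over $\mathcal A_D$ would have zero quadratic form at $(\hat A,\hat B)$. All its entries would then vanish there, contrary to (3.1).

Choose $Y_1,Y_2,\dots$ giving a basis of the coordinate space. Place them in mutually orthogonal copies of $\mathcal A_D$ inside $E^\perp$, and set $Y=\sum_j\sqrt{s_j}\,Y_j$. Each excursion from $E$ into the $j$th copy contributes a factor $s_j$. The coordinates with $h\ge2$ are therefore polynomials in $s$ with invertible linear part. Their derivative is invertible at small positive $s$. □

The following fact is standard; see [4] for results of this type.

**Lemma 3.3** *Let $\xi$ have a density on an open subset of Euclidean space. Suppose $F_R\to F$ locally in $C^1$ there, and $F$ has surjective derivative almost everywhere. Then $F(\xi)$ has a density, and the law of $F_R(\xi)$ converges to that of $F(\xi)$ in total variation.*

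**Proof:** Near a regular point, appending suitable coordinates turns $F$, and $F_R$ for large $R$, into diffeomorphisms. For a continuous density supported in such a neighborhood, both claims follow from a change of variables and Scheffé's lemma. The density of $\xi$ is an $L^1$ limit of finite mixtures of such densities. □

## 4 Counting Multipliers

Fix distinct candidate multipliers $\mu_1,\dots,\mu_r$. This section shows that $L$ products can examine at most $2L/m$ of them. Define

$$\mathcal K=\operatorname{span}\{(a+\mu_lb)^je_0:\ j<m,\ l\le r\},\qquad \lambda_l=(a+\mu_lb)^me_0,$$

$$\mathcal M_0=\sum_{l=0}^L\mathcal Be_l+\mathcal Ba\mathcal K,$$

where products of spaces denote linear spans. By induction on $j$, $\mathcal M_0$ contains $\mathcal K$ and every $\lambda_l$.

Let $\beta(u)$ be the number of $b$'s in $u$. On words of length $j$, it takes the values $0,\dots,d_j-1$, where $d_j=\lfloor\gamma(j+1)\rfloor+1$. Reducing a power of $b$ shortens a string, so

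$$\lambda_l[u]=\mu_l^{\beta(u)}\qquad(|u|=m). \tag{4.1}$$

Since $r\le d_m$, these coefficient vectors are independent. Elements of $\mathcal K$ involve only words of length less than $m$. There is thus a basis $\mathcal D$ of a complement of $\mathcal K$ in $\mathcal M_0$ that includes $\lambda_1,\dots,\lambda_r$.

A moment is called *inner* if it has the form

$$p=p'+\sum_{i,l}c_{il}\langle\lambda_i,a\lambda_l\rangle,\qquad p'\in\operatorname{span}\langle\mathcal M_0,\mathcal M_0\rangle,\quad c=c^T. \tag{4.2}$$

Let $\mathcal P$ be the span of the inner moments and of all $\langle d,wd'\rangle$ with $d,d'\in\mathcal D$ and $w$ closed of degree at most $D$.

This space contains $\langle x,wx'\rangle$ for all $x,x'\in\mathcal M_0$ and all words $w$ of degree at most $D$. To see this, absorb any $b$'s at the ends of $w$ into $x,x'$, and split these along $\mathcal K\oplus\operatorname{span}\mathcal D$. A component in $\mathcal K$ absorbs an adjacent $a$, so induction on the degree applies. In particular, $\mathcal P$ contains every moment that a procedure can read.

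Choose a basis of $\mathcal P$ in three groups:

1. a basis of the moments of degree zero;
2. further elements completing a basis of the inner moments;
3. further elements of the form $\langle d,wd'\rangle$, called *outer*.

Write $p^{\rm in}$ and $p^{\rm out}$ for the coordinates of $p$ in the last two groups.

For $f\in\mathcal A$, define

$$\partial f=\sum_{u,v}f[u^Tav]\,u\otimes v ,$$

which may be viewed as a matrix with rows $u$ and columns $v$. This is the usual noncommutative difference quotient with its first factor reversed. Reversal of $f$ exchanges the two factors, and

$$\partial(ff')=(\partial f)(1\otimes f')+(\partial f')(f^T\otimes1). \tag{4.3}$$

A moment $p$ is *carried by* a subspace $F\subset\mathcal A$ if $\partial p_{00}\in F\otimes\mathcal A+\mathcal A\otimes F$.

In a run of a procedure, let $F\subset\mathcal A_D$ be the span of the $e_0$-components of $f_1,\dots,f_L$. Induction with (4.3) shows that the $e_0$-component $x$ of any element of $\mathcal N_L$ has $\partial x\in\mathcal A\otimes F$. A second use of (4.3) then shows that all moments read in the run, and their linear combinations, are carried by this one space $F$ of dimension at most $L$.

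In the same way, $\langle\mathcal M_0,\mathcal M_0\rangle$ is carried by $\mathcal K$. Moreover, $\partial(\lambda_i^Ta\lambda_l)$ differs from $\lambda_i\otimes\lambda_l$ by an element of $\mathcal K\otimes\mathcal A+\mathcal A\otimes\mathcal K$. The moment (4.2) therefore satisfies

$$p_{00}[u^Tav]=\sum_{i,l}c_{il}\lambda_i[u]\lambda_l[v]\qquad(|u|,|v|\ge m). \tag{4.4}$$

In particular, $c=c(p)$ is determined by $p$. Extend it linearly to $\mathcal P$ by setting it to zero on the outer basis elements.

**Lemma 4.1** *If an inner moment $p$ is carried by $F$, then $c(p)$ has at most $2\dim F/m$ nonzero columns.*

**Proof:** Let $s$ be the number of nonzero columns. By the independence in (4.1), there are numbers $\varphi_u$, $|u|=m$, such that

$$\zeta_l=\sum_{i,u}c_{il}\varphi_u\lambda_i[u]$$

is nonzero for each of these columns. Define $z\in\mathcal A$ by $z[v]=\sum_u\varphi_u\,p_{00}[u^Tav]$. By (4.4), $z$ involves no word longer than $m$, and $z[v]=\sum_l\zeta_l\mu_l^{\beta(v)}$ when $|v|=m$. The rank of $\partial z$ will be bounded from both sides.

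The entry $z[w^Tav]$ vanishes when $|w|+|v|>m-1$. Thus $\partial z$ is block antitriangular. Its block with $|v|=j$ and $|w|=m-1-j$ has entries

$$\sum_l\mu_l^{\beta(w)}\zeta_l\,\mu_l^{\beta(v)} .$$

The two Vandermonde factors have ranks $\min(s,d_{m-1-j})$ and $\min(s,d_j)$. By Sylvester's inequality, the block has rank at least $s-(s-d_j)_+-(s-d_{m-1-j})_+$. Since $d_j>\gamma(j+1)$ and $s\le r\le\gamma m/2$,

$$\operatorname{rank}\partial z\ge sm-2\sum_{j\ge1}(s-\gamma j)_+\ge sm-\frac{s^2}{\gamma}\ge\frac{sm}2 .$$

For the other bound, let $\mathcal V$ be the span of the functionals $\varphi^w(f)=\sum_u\varphi_uf[wau]$, $|w|<m$. Consider the linear map on $\mathcal V$ given by

$$\Theta(\phi)=(\phi\otimes\mathrm{id})\,\partial p_{00}.$$

It sends $\varphi^w$ to row $w$ of $\partial z$. Hence $\Theta$ has the same rank as $\partial z$, and its image involves only words of length less than $m$.

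Let $F_0$ consist of the elements of $F$ involving only such words. Every functional in $\mathcal V$ vanishes on $F_0$. The subspace $\mathcal V_0\subset\mathcal V$ annihilating $F$ therefore has codimension at most $\dim F-\dim F_0$. Because $p$ is carried by $F$, $\Theta(\mathcal V_0)\subset F_0$. It follows that $\operatorname{rank}\Theta\le\dim F$. □

An algorithm could also exploit moments that are only nearly inner. The next lemma covers these.

**Lemma 4.2** *For each $\kappa>0$ there is an $\eta>0$ with the following property. If $F\subset\mathcal A_D$ has dimension at most $L$, then at most $2L/m$ indices $i$ admit a moment $p\in\mathcal P$ carried by $F$ with*

$$c_{ii}(p)=1,\qquad\|p^{\rm in}\|\le\kappa,\qquad\|p^{\rm out}\|\le\eta .$$

**Proof:** Otherwise take counterexamples with $\eta\to0$. The degree-zero coordinates may be set to zero, since $\partial$ and $c$ ignore them. Pass to a subsequence on which the index set $S$ is constant, $F$ converges in a Grassmannian, and the chosen moments converge.

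The limits $p_i$, $i\in S$, are inner, are carried by the limiting $F$, and have $c_{ii}(p_i)=1$. A generic linear combination of them has $c_{ii}\ne0$ for all $i\in S$. Lemma 4.1 gives $|S|\le2L/m$, a contradiction. □

## 5 The Hard Instances

Fix $\sigma,\epsilon\in(0,1)$. The construction produces problems $0,1,\dots,r$. Problem $i\ge1$ has multiplier $\mu_i$ and a large decrease, reached at the $k$th CG step. Problem $0$ has no large decrease.

Choose an eigenvalue $b_0$ of $B$. Split $\mathbb R^n=H\oplus H'$ orthogonally, where $H'$ is a $(k+1)$-dimensional subspace of the $b_0$-eigenspace. Inside $H$, place a copy of the model $\mathcal A_m$ on which $B=\hat B$, and extend $\hat A$ by zero.

**A reference problem.** For $j=0,\dots,m$, choose a unit $b_0$-eigenvector $u_j$ in level $j$. On their span, let $\bar G$ have the quadratic form $\sum_{j<m}(\xi_j-\xi_{j+1})^2$, where $\xi_j=u_j^Tx$. On the rest of $H$, let $\bar G$ be the identity.

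Choose $0<\mu_0<\sigma/(2k^2b_0)$ and put $\bar x=-(\bar G+\mu_0B)^{-1}u_0$. The associated Krylov space has dimension exactly $k$, so the $k$th CG iterate is $\bar x$. Testing with $\sum_ju_j$ gives

$$u_0^T(\bar G+\mu_0B)^{-1}u_0\ge\frac1{k\mu_0b_0}>\frac{2k}\sigma. \tag{5.1}$$

When $\xi_m=0$, the Cauchy–Schwarz inequality gives $\xi_0^2\le m\sum_j(\xi_j-\xi_{j+1})^2$. Hence $\bar G-u_0u_0^T/k$ is positive definite on the sum of the levels below $m$.

**A block for adjusting the norm.** Fix orthonormal coordinates on $H'$, with first and last coordinate vectors $e$ and $e'$. For $|\theta|\le1$, let

$$J(\theta)=\operatorname{tridiag}(-1,4,-1)+\theta e'e'^T\succeq I .$$

For a small $\tau\in(0,1)$, put

$$\ell(\theta,\mu)=b_0\tau^2\|(J(\theta)+\mu b_0I)^{-1}e\|^2,\qquad\Delta^2=\|C\bar x\|^2+\ell(0,\mu_0).$$

For $\mu>0$ the inverse is entrywise positive, so $\partial\ell/\partial\theta<0$.

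**A small random perturbation.** Let $\delta>0$ be small. Choose distinct $\mu_1,\dots,\mu_r$ within $\delta$ of $\mu_0$. Choose $g_H$ in level $0$, within $\delta$ of $u_0$, with a nonzero component in every eigenspace of $B$. Put $g=g_H\oplus\tau e$.

For symmetric $G$ on $H$, let $K$ be the span of the vectors $(G+\mu_lB)^jg_H$ with $j<m$ and $l\le r$. There is a closed ball of symmetric matrices $G$ on which

- (a) $\bar G\prec G\prec\bar G+2\delta I$;
- (b) $f\mapsto f(G,B)g_H$ is injective on $\mathcal A_m$;
- (c) $G-g_Hg_H^T/k$ is positive definite on $K$.

To find its center, take $G=\bar G+\delta I+t\hat A$. The Gram determinant in (b) is a polynomial in $t$. It is nonzero for large $t$ by (3.1), because rescaling $G$ only rescales the vectors represented by words. Thus (a) and (b) hold for small $t>0$.

This $G$ couples only equal or adjacent levels, so $K$ lies in the levels below $m$. Hence (c) holds if $\delta$ is small. By (b), $K$ varies continuously with $G$, and all three properties persist on a ball. Draw $G$ uniformly from that ball.

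**A large random perturbation.** Let $K^+$ be the span of $K$ and the vectors $(G+\mu_lB)^mg_H$. Let $P$ project orthogonally onto $K^+\ominus K$, and let $Q$ project onto $H\ominus K^+$. By (b), there are $h_i\in K^+\ominus K$ such that $h_i^T(G+\mu_lB)^mg_H$ is one for $i=l$ and zero otherwise.

Draw $W$ independently and uniformly from the symmetric matrices on $H$ with $\|W-I\|<1/2$. For $i=0,\dots,r$, define

$$A_i=\Big(G+\Lambda\sum_{1\le l\le r,\ l\ne i}h_lh_l^T+Z\Big)\oplus J(\theta_i),\qquad Z=R^3QWQ+R(PWQ+QWP). \tag{5.2}$$

Here $\theta_0=0$, and the other $\theta_i$ are specified below.

**Lemma 5.1** *The parameters $\tau,\delta,\Lambda$ can be chosen, in that order, so that the following hold for all large $R$ and all $G,W$.*

1. *Problem $0$ has $\psi(x)>-k$ for every $x$.*
2. *For $i\ge1$ there is a $\theta_i$ such that $A_i\succ0$ and $(A_i,g,\Delta)$ is a $k$-step problem with tolerance $\epsilon$, multiplier $\mu_i$, and $\sigma\psi_*<-k$.*
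3. *As a function of $W$, $\theta_i$ is smooth, with derivative bounded independently of $R$.*

**Proof:** By (c) and compactness, for some $\Lambda$ the matrix $G+\Lambda\sum_lh_lh_l^T-g_Hg_H^T/k$ is uniformly positive definite on $K^+$. Also,

$$x^TZx\ge\tfrac12R^3\|Qx\|^2-3R\|Px\|\|Qx\|\ge\tfrac14R^3\|Qx\|^2-\tfrac9R\|Px\|^2 .$$

For large $R$, the $H$-block of $A_0$ therefore exceeds $g_Hg_H^T/k$. Thus $g^TA_0^{-1}g<k+1\le2k$, which proves part 1.

The same estimate and (a) show that the $H$-block of each $A_i$ exceeds $\bar G+\frac14R^3Q$. In particular $A_i\succ0$.

Fix $i\ge1$. Let $M_H$ be the $H$-block of $A_i+\mu_iB$, and put $x_H=-M_H^{-1}g_H$. The matrices $M_H$ and $G+\mu_iB$ agree on $K$. They therefore have the same $k$th Krylov space from $g_H$, and by (5.2) they have the same quadratic form on it. Their $k$th CG iterates are thus the same vector $y$.

By continuity, $y\to\bar x$ as $\delta\to0$. Galerkin orthogonality gives

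$$\|y-x_H\|_{M_H}^2=g_H^TM_H^{-1}g_H+g_H^Ty\le g_H^T(\bar G+\mu_iB)^{-1}g_H+g_H^Ty\longrightarrow0. \tag{5.3}$$

Since $M_H\succeq\mu_iB$, also $x_H\to\bar x$, uniformly in the other choices. For $\delta$ small relative to $\tau$, there is consequently a unique $\theta_i\in(-\frac12,\frac12)$ with

$$\|Cx_H\|^2+\ell(\theta_i,\mu_i)=\Delta^2. \tag{5.4}$$

This makes $\mu_i$ the exact multiplier.

Now repeat (5.3) on the whole space, with $\bar G\oplus J(\theta_i)$ as the comparison matrix. As $\tau,\delta\to0$, both $x_k$ and $x_*$ tend to $\bar x$, and $\|x_k-x_*\|_M\to0$. Moreover, $\|x_*\|_M^2$ tends to the left side of (5.1). The scaling factor $\Delta/\|Cx_k\|$ tends to one, and part 2 follows from (2.1).

Finally, $M_H\succeq\mu_iB+\frac14R^3Q$ implies $\|M_H^{-1}\|=O(1)$ and $\|QM_H^{-1}\|=O(R^{-3/2})$. Therefore

$$d\|Cx_H\|^2=2(M_H^{-1}Bx_H)^T(dZ)\,M_H^{-1}g_H=O(\|dW\|).$$

Part 3 follows from (5.4) and the implicit function theorem. □

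## 6 Concealment and the Lower Bound

Let $\Phi_i$ be the vector of values of the basis of $\mathcal P$ on problem $i$. It is a function of $G$, $W$ and $\omega=(\omega_1,\dots,\omega_L)$. Its first group of entries, $\Phi^0$, depends only on $\omega$.

The vectors represented by $\mathcal M_0$ do not depend on $W$, $R$ or $i$. Indeed, the additions to $G$ in (5.2) vanish on $K$, and for $j\le m$ the vector $J(\theta)^je$ has zero last coordinate. Furthermore, $Z$ has zero quadratic form on $K^+$. The second group of entries is therefore $U+v_i$, where $U=U(G,\omega)$, $v_0=0$, and

$$v_i^Tp^{\rm in}=-\Lambda c_{ii}(p)\qquad(i\ge1). \tag{6.1}$$

The next lemma shows that the exact data behave like data corrupted by Gaussian noise. The noise is small on inner moments and arbitrarily large on outer ones.

**Lemma 6.1** *There are a number $\nu>0$ and random vectors $V_R=V_R(G,W,\omega)$, not depending on $i$, with the following property. For every $\rho>0$ and all sufficiently large $R$, the law of each $\Phi_i$ is within $\epsilon$ in total variation of the law of*

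$$\Phi_i^*=(\Phi^0,\ U+v_i+\nu\Gamma,\ V_R+\rho\Gamma').$$

*Here $\Gamma,\Gamma'$ are standard Gaussian vectors, independent of each other and of $G,W,\omega$.*

**Proof:** Each value is the sum of an $H$-part and an $H'$-part. In this proof, represented vectors and the $\omega_l$ stand for their components in $H$ whenever Lemma 3.2 is applied.

Apply that lemma first with the identity as projector, $G$ as variable, and the vectors $B^t\omega_l$, $0\le t<q$, $0\le l\le L$. These vectors are almost surely independent. Inner moments have degree at most $2m+1\le D$, the second group is independent modulo degree zero, and its $H'$-parts depend only on $\omega$. Hence $U$ has a density conditionally on $\omega$.

Next fix $G$ and $\omega$. By (b), the map $f\mapsto\hat f$ is almost surely injective on $\mathcal M_0$. Its image $E$ is $B$-invariant and contains $K^+=\ker Q$. For $d\in\mathcal D$, put

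$$(y_d,n_d)=\begin{cases}(P\hat d,\,1)&\text{if }d\text{ is one of the }\lambda_l,\\(Q\hat d,\,3)&\text{otherwise.}\end{cases}$$

The $y_d$ are independent vectors in $E$. On $H$,

$$A_i=R^3QWQ+O(R),\qquad A_i\hat d=R^{n_d}QWy_d+O(R^{n_d-1}).$$

Consider an outer basis element $\langle d,wd'\rangle$, with $w$ of degree $h$. If $h\ge2$, divide its value by $R^{n_d+n_{d'}+3(h-2)}$. If $h=1$, then $d$ and $d'$ are not both among the $\lambda_l$, since the element is not inner. In that case divide by $R^{\min(n_d,n_{d'})}$.

In both cases the scaled $H$-part is a polynomial in $W$ and $1/R$. Its limit is the coordinate $\Psi_{d,w,d'}(W)$ of Lemma 3.2 formed from $E$, $Q$ and the $y_d$. The scaled $H'$-part tends to zero in $C^1$ by part 3 of Lemma 5.1.

Let $\Psi$ be the vector of these limits, which does not depend on $i$. Let $\Sigma_R$ be the diagonal matrix of divisors, so that $\Sigma_R^{-1}\to0$. By Lemmas 3.2 and 3.3, conditionally on $(G,\omega)$, the vector $\Psi$ has a density and the scaled outer values converge to it in total variation. Put $V_R=\Sigma_R\Psi$. After integration over $(G,\omega)$, the distance between the laws of $\Phi_i$ and $(\Phi^0,U+v_i,V_R)$ tends to zero.

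The pair $(U,\Psi)$ has a joint density conditionally on $\omega$, and translation is continuous in $L^1$. Hence, for some $\nu>0$, adding $\nu\Gamma$ to $U$ changes the law of $(\omega,U,\Psi)$ by less than $\epsilon/2$. For each fixed $\rho$, adding $\rho\Sigma_R^{-1}\Gamma'$ to $\Psi$ changes that law by $o(1)$ as $R\to\infty$. □

The order of the remaining choices matters. With $\nu$ fixed, put $\kappa=\Lambda/(\epsilon\nu)$. Take $\eta$ from Lemma 4.2 and put $\rho=\Lambda/(\epsilon\eta)$. Only then choose $R$ large enough for Lemmas 5.1 and 6.1.

**Lemma 6.2** *Let a moment procedure end by accepting or rejecting, and let $\alpha_i$ be its probability of accepting on $\Phi_i^*$. Then*

$$\frac1r\sum_{i=1}^r\alpha_i\le\alpha_0+\frac{2L}{mr}+\epsilon .$$

**Proof:** Condition on $G,W,\omega$ and the private random numbers. Reading a moment $p$ then amounts to observing the inner product of

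$$\tilde p=(\nu p^{\rm in},\rho p^{\rm out})$$

with a Gaussian vector of identity covariance and mean $\tilde v_i=(v_i/\nu,0)$.

Say that $i$ is *exposed* once the projection of $\tilde v_i$ onto the span of the requested vectors $\tilde p$ has norm greater than $\epsilon$. Stop the procedure just before it receives the answer to a request that exposes $i$.

Orthonormalize the requests in order, obtaining $o_1,o_2,\dots$. Each $o_t$ is determined by earlier answers. The new observation has conditional law $N(o_t^T\tilde v_i,1)$ on $\Phi_i^*$ and $N(0,1)$ on $\Phi_0^*$. Before stopping, $\sum_t(o_t^T\tilde v_i)^2\le\epsilon^2$. By the chain rule, the stopped transcripts have relative entropy at most $\epsilon^2/2$. By Pinsker's inequality, their total variation distance is at most $\epsilon/2$.

The event "accept or expose $i$" is determined by the stopped transcript. Consequently,

$$\alpha_i\le\alpha_0+\Pr(i\text{ is exposed on }\Phi_0^*)+\epsilon .$$

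If $i$ is exposed, then by (6.1) some combination $p$ of the requests satisfies $\Lambda|c_{ii}(p)|>\epsilon\|\tilde p\|$. Scale it so that $c_{ii}(p)=1$. Then $\|p^{\rm in}\|\le\kappa$ and $\|p^{\rm out}\|\le\eta$. All requests in a run are carried by one space of dimension at most $L$. By Lemma 4.2, a run exposes at most $2L/m$ indices. Averaging over $i$ completes the proof. □

The lower bound can now be assembled.

**Theorem 6.3** *Let $q\ge2$, $\gamma=1-1/q$, $r=\lfloor\gamma(k-1)/2\rfloor\ge1$ and $N\ge0$. There is a number $n_0=n_0(k,N,q)$ with the following property. Let $C$ be nonsingular with exactly $q$ distinct singular values, each of multiplicity at least $n_0$, and let $\sigma,\epsilon\in(0,1)$. Then there is a distribution of $k$-step problems with tolerance $\epsilon$, all with $A\succ0$, on which the output $x$ of every randomized algorithm using at most $N$ products satisfies*

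$$\Pr\big(\psi(x)\le\sigma\psi_*\big)\le\frac{2(N+1)}{(k-1)r}+\epsilon .$$

**Proof:** Carry out the construction with $\epsilon/3$ in place of $\epsilon$. Draw $i$ uniformly from $\{1,\dots,r\}$, draw $G,W$ as in Section 5, and draw $O$ as in Lemma 3.1. Present the problem $(O^TA_iO,O^Tg,\Delta)$. Since $O$ commutes with $B$, parts 1 and 2 of Lemma 5.1 hold for the rotated problems.

Convert the algorithm into a moment procedure by Lemma 3.1. Let the procedure accept when its transcript shows $\psi(x)\le-k$. By Lemma 5.1, it never accepts on $\Phi_0$, and on $\Phi_i$ it accepts whenever the algorithm succeeds.

Lemma 6.1 gives $\alpha_0\le\epsilon/3$ and bounds the success probability by $\frac1r\sum_i\alpha_i+\epsilon/3$. The result follows from Lemma 6.2 with $L=N+1$. □

## 7 Consequences and Conclusions

For fixed $q\ge2$ and unrestricted dimension, solving $k$-step problems with probability $p$ requires $(p-o(1))\gamma k^2/4$ products, and $\gamma k^2/2+O(k)$ products suffice. The randomized complexity at any fixed positive success probability is thus $\Theta(k^2)$, whereas $k$ products suffice for $q=1$. The ratio to CG observed in [13] cannot be turned into a guarantee for general $C$, with any constant or by any method.

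The lower bound holds for a diagonal $C$ with entries $1$ and $1+t$, for any $t>0$. It does not require the output to be feasible. It also survives if the algorithm is given the list $\mu_1,\dots,\mu_r$. This list contains the exact multiplier, and its members can be made to agree to any prescribed relative accuracy.

There is a corresponding statement for the sphere. Put $\tilde A=C^{-T}AC^{-1}$. Since

$$A+\mu B=C^T(\tilde A+\mu I)C,$$

CG on (1.2) is preconditioned CG on $\tilde A+\mu_*I$, with preconditioning step $v\leftarrow CC^Tv$. A product with $\tilde A$ is equivalent to a product with $A$. Theorem 6.3 therefore also gives spherical problems that $k$ preconditioned CG steps solve when the multiplier is supplied, and that otherwise need $\Omega(k^2)$ products. The methods of [6] and [14] tie the preconditioner to the trust-region norm, while methods such as [8] separate the two. No method that separates them can always match preconditioned CG to within a constant factor.

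The result has two limitations. It concerns exact arithmetic, and the compactness arguments give no useful bound on the condition number of $A$. Some ill-conditioning is necessary, since for fixed $C$ and bounded condition number a single gradient step already yields a fixed fraction of the decrease. It remains open whether a condition number polynomial in $k$ suffices, and whether the factor of two between the bounds can be removed.
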